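\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{corol}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Rk}[1]{\mathfrak{R}^{\mathrm{#1}}}
\newcommand{\List}{\mathrm{List}}
\newcommand{\ind}{\mathbf{1}}

\title{The Statistical Price of Heterogeneity in\\ Distributed Minimax Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In distributed minimax learning, $m$ agents hold $n$ samples each from different distributions, and the target is the game defined by the average distribution. Known generalization bounds concern particular algorithms or classes of losses. We determine, in the worst case over all bounded games and at any fixed accuracy, how many i.i.d.\ samples such data are worth. The answer depends on the risk measure. For the weak and strong primal-dual risks it is of order $mn$, and stability characterizes learnability without any convexity or concavity. For the excess primal risk it is only of order $n\,m^{n/(n+1)}$, and bilinear games attain this bound. Heterogeneity thus has a polynomial cost that minimization does not have and that communication cannot remove: linear speedup holds for all games if and only if $n=\Omega(\log m)$. The term separating the two answers is the error of the empirical value of the game. We prove that the empirical value needs at most a logarithmic factor more samples than the best estimator, even under heterogeneity. The same holds for every functional that is Lipschitz in total variation, and the logarithm is necessary.
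\end{abstract}

\section{Introduction}

\begin{table}[t]
\caption{Summary of the results. Here $\mathfrak R(1,N)$ is the optimal risk with $N$ i.i.d.\ samples and $N_\star=(n+1)m^{n/(n+1)}$. The bounds hold for every bounded game and every $N$. The third column is the number of i.i.d.\ samples that the distributed data replace at fixed accuracy. Each of its entries is optimal up to constants depending only on the accuracy.}
\label{tab}
\centering\small
\renewcommand\arraystretch{1.5}
\begin{tabular}{llll}
\toprule
Measure & Bound with $m$ heterogeneous agents & Effective size & Result\\
\midrule
Weak or strong PD risk & $\mathfrak R(1,N)+2N/(mn)$ & $mn$ & Thm.~\ref{thm:pd}\\
Error of the empirical value & $2\,\mathfrak R(1,N)+\mathcal O\big(N\log(2mn)/(mn)\big)$ & $mn/\log(2mn)$ & Thm.~\ref{thm:value}\\
Excess primal risk & $\mathfrak R(1,N)+(eN/N_\star)^{n+1}$ & $n\,m^{n/(n+1)}$ & Thm.~\ref{thm:primal}\\
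\bottomrule
\end{tabular}
\end{table}

Adversarial training, generative modelling and fair learning all lead to minimax problems, and their data are often spread over many devices. If agent $i$ has distribution $\D_i$, the goal is to solve
\begin{equation}\label{eq:pop}
\min_{x\in\Theta_x}\max_{y\in\Theta_y}\ \frac1m\sum_{i=1}^m\E_{\xi\sim\D_i}f(x,y;\xi).
\end{equation}
Each agent sees only $n$ independent samples $\xi_{i,1},\dots,\xi_{i,n}$ from $\D_i$. Together they define the empirical game
\begin{equation}\label{eq:emp}
\min_{x\in\Theta_x}\max_{y\in\Theta_y}\ \frac1{mn}\sum_{i=1}^m\sum_{l=1}^n f(x,y;\xi_{i,l}).
\end{equation}

\citet{zhu2024} ask which factors govern generalization from \eqref{eq:emp} to \eqref{eq:pop}. They study Distributed-SGDA under three measures: the weak primal-dual (PD) risk, the strong PD risk and the excess primal risk. Their bounds for the last two require strong concavity. For nonconvex-nonconcave (NC-NC) games they obtain no population risk bound.

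Upper bounds for one algorithm cannot separate the cost of the algorithm from the cost of the data. The data differ from an i.i.d.\ sample of the average distribution, since every agent contributes exactly $n$ points. This difference looks harmless, and the usual stability and Rademacher bounds do not see it. We study it directly:
\begin{center}
\textbf{\textit{If a game can be learned from $N$ i.i.d.\ samples,\\ how many heterogeneous agents are needed to learn it?}}
\end{center}

For the PD risks, order $N/n$ agents suffice. For the excess primal risk, order $(N/n)^{1+1/n}$ agents suffice and can be necessary. With one sample per agent, a bilinear game that is learnable from $N$ i.i.d.\ samples under \emph{every} distribution can require order $N^2$ agents, even if they pool all their data. Table~\ref{tab} collects the bounds.

\medskip\noindent\textbf{Contribution.}
\begin{itemize}[leftmargin=*,itemsep=2pt]
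\item \textit{The exact price of heterogeneity for the primal risk.} We prove matching bounds of order $n\,m^{n/(n+1)}$ for all $m$ and $n$. The lower bound applies to all algorithms, and hence to any number of rounds, any number of local steps and any topology.
\item \textit{Stability and linear speedup for the PD risks.} Total variation stability controls the strong PD generalization gap of every bounded game. Conversely, every i.i.d.\ learner yields a stable distributed learner at an additive cost $2N/(mn)$, and this cost is sharp up to a constant.
\item \textit{A universal bound for the empirical value.} The excess primal generalization gap contains a term that does not depend on the algorithm. \citet{zhu2024} bound it using strong concavity. We show that it is small whenever the value of the game can be estimated by any method from logarithmically fewer samples.
\end{itemize}

\section{Related Work}

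\textbf{Generalization for Minimax Learning.} The stability method of \citet{bousquet2002} was brought to minimax problems by \citet{farnia2021}, \citet{lei2021} and \citet{zhang2021}. \citet{ozdaglar2022} argue for the excess primal risk and isolate the term that stability does not control. \citet{bassily2023} separate the weak and strong PD risks and obtain near-optimal strong rates for Lipschitz convex-concave games. Decentralized and local methods are treated by \citet{zhu2023,zhu2024} and \citet{wang2026}, and biased gradients by \citet{zeng2026}. \citet{mohri2019} and \citet{sun2022} give Rademacher bounds for federated games. None of these works compares the optimal heterogeneous and i.i.d.\ risks of a given game.

\medskip\noindent\textbf{Learnability and Stability.} For minimization with i.i.d.\ data, \citet{shalev2010} prove that learnability is equivalent to the existence of a stable asymptotic empirical minimizer. Our resampling reduction is their device. Total variation stability and its consequences for low-sensitivity statistics appear in \citet{bassily2016}, and Lemma~\ref{le:decouple} is a version of their argument.

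\medskip\noindent\textbf{Non-identical Samples and Functional Estimation.} The closest work on our sampling model is \citet{garg2023}. They show that one sample per source suffices to learn the average distribution, while sublinear uniformity testing needs two. Their separation concerns a promise problem, whereas our i.i.d.\ learner must succeed on all distributions. For many specific functionals, optimal estimators save a logarithmic factor over the plug-in estimator \citep{vv2011,wu2016,jiao2018,hao2020}. \citet{valiant2011} gives a general theory for continuous \emph{symmetric} properties, with a subpolynomial loss. Theorem~\ref{thm:value} assumes no symmetry and allows heterogeneous samples. Its proof builds on the Poisson moment-matching method of that literature. Our hard distributions combine secret sharing \citep{shamir1979} with incidental parameters \citep{neyman1948}.

\section{Problem Formulation}

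We first describe the model and two reductions, and then define the risks and the stability notion.

\subsection{Distributed Learning Framework}\label{sec:frame}

A game is a function $f:\Theta_x\times\Theta_y\times\Xi\to[0,1]$ known to the learner. Agent-specific losses $f_i$ are covered by recording $i$ in the sample. The dataset $S=(\xi_{i,l})$ has independent entries with $\xi_{i,l}\sim\D_i$. We write $P=\frac1m\sum_i\D_i$, and $P_S$ for the empirical distribution of $S$. For any distribution $Q$ on $\Xi$, put
\[
F_Q(x,y)=\E_{\xi\sim Q}f(x,y;\xi),\qquad R_Q(x)=\sup_yF_Q(x,y),\qquad v(Q)=\inf_xR_Q(x).
\]
We call $v(Q)$ the value of the game. A distributed algorithm is any randomized function of $S$. It knows which agent holds each sample, and its communication and computation are unrestricted.

Let $\B$ be an algorithm that takes $N$ i.i.d.\ samples. We use two ways of running it on $S$.

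\medskip\noindent\textbf{(1) Resampling.} Draw $N$ entries of $S$ uniformly with replacement and pass them to $\B$.

\medskip\noindent\textbf{(2) Allocation.} Draw $N$ agent labels uniformly with replacement. Whenever label $i$ appears, pass the next unused sample of agent $i$ to $\B$. If some agent runs out, return an arbitrary output.

\subsection{Generalization Gap}

\begin{defi}[\textbf{Risks and gaps}]
The weak PD, strong PD and excess primal population risks of an output $(\hat x,\hat y)$ are
\begin{gather*}
\Delta^{\mathrm w}=\sup_y\E F_P(\hat x,y)-\inf_x\E F_P(x,\hat y),\qquad
\Delta^{\mathrm s}=\E\big[\sup_yF_P(\hat x,y)-\inf_xF_P(x,\hat y)\big],\\
\Delta^{\mathrm{ep}}=\E\big[R_P(\hat x)-v(P)\big].
\end{gather*}
Expectations are over $S$ and the algorithm. Replacing $P$ by $P_S$ inside them gives the empirical risks $\Delta^\bullet_S$. The generalization gaps are $\zeta^\bullet=\Delta^\bullet-\Delta_S^\bullet$. For an algorithm that outputs a number $\hat v$, we put $\Delta^{\mathrm v}=\E|\hat v-v(P)|$.
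\end{defi}

The first three measures are those used by \citet{zhu2024}, and $\Delta^{\mathrm w}\le\Delta^{\mathrm s}$. When $\Theta_y$ is a single point, all three equal the excess risk of minimization.

\begin{defi}[\textbf{Optimal risk}]
For a fixed game and $\bullet\in\{\mathrm w,\mathrm s,\mathrm{ep},\mathrm v\}$,
\[
\mathfrak R^\bullet(m,n)=\inf_{\A}\ \sup_{\D_1,\dots,\D_m}\Delta^\bullet(\A).
\]
\end{defi}

Thus $\mathfrak R^\bullet(1,N)$ is the optimal distribution-free risk with $N$ i.i.d.\ samples. Identical agents are allowed, so $\mathfrak R^\bullet(m,n)\ge\mathfrak R^\bullet(1,mn)$. Our subject is the reverse comparison.

\subsection{Algorithmic Stability}

\begin{defi}[\textbf{TV stability}]
An algorithm $\A$ is $\epsilon$-TV-stable if the laws of $\A(S)$ and $\A(S')$ are within $\epsilon$ in total variation whenever $S$ and $S'$ differ in one sample.
\end{defi}

\begin{rem}
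Closeness of the outputs' payoffs would not be enough for the strong PD risk. Let $x$ be a distribution on a finite set $\Xi$, let $y\in[0,1]^\Xi$, and put $f=(1+y_\xi-\langle x,y\rangle)/2$. The output $(P_S,0)$ has zero strong empirical risk, and replacing a sample changes its payoffs by at most $1/(2mn)$. Yet its strong population risk is $\E\,\TV(P,P_S)/2$, which is close to $1/2$ when $P$ is uniform on a large set.
\end{rem}

\subsection{Assumptions and Notations}

\begin{assumption}\label{as}
The set $\Xi$ is countable, $\Theta_x$ and $\Theta_y$ are separable metric spaces, and each $f(\cdot,\cdot;\xi)$ is continuous with values in $[0,1]$.
\end{assumption}

This assumption is in force throughout. Apart from boundedness, it serves only to ensure measurability, and no bound depends on the sizes of the spaces. We call a game \emph{bilinear} if $\Xi$ is finite, $\Theta_x$ and $\Theta_y$ are polytopes, and $f$ is affine in each of $x$ and $y$. We use $\TV(Q,Q')=\sup_A|Q(A)-Q'(A)|$, write $\delta_\xi$ for a point mass, and set
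\[
M=mn,\qquad N_\star=(n+1)\,m^{n/(n+1)}.
\]

\section{Theoretical Results}

Section~\ref{sec:conn} connects stability with the three generalization gaps. Sections~\ref{sec:pd}, \ref{sec:value} and~\ref{sec:primal} treat the PD risks, the value and the excess primal risk. All proofs are in the appendix.

\subsection{Connection in the Distributed Setting}\label{sec:conn}

\begin{thm}[\textbf{Connection}]\label{thm:conn}
For every game and all $\D_1,\dots,\D_m$, an $\epsilon$-TV-stable algorithm satisfies
\[
\zeta^{\mathrm w}\le2\epsilon,\qquad \zeta^{\mathrm s}\le2\epsilon,\qquad
\zeta^{\mathrm{ep}}\le\epsilon+\E\,v(P_S)-v(P).
\]
\end{thm}

\noindent\textbf{\textit{Distributed-SGDA}} with uniform sampling, $T$ rounds and $K$ local steps reads a given sample with probability at most $TK/n$. It is therefore $TK/n$-TV-stable. This gives $\zeta^{\mathrm s}\le2TK/n$ for NC-NC games, whatever the number of agents, the learning rates and the mixing matrix. The bound is informative during the first pass over the data.

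\subsection{Primal-Dual Risk}\label{sec:pd}

\begin{thm}[\textbf{PD population risk}]\label{thm:pd}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For every game, all $m,n,N\ge1$ and $\bullet\in\{\mathrm w,\mathrm s\}$,
\[
\mathfrak R^\bullet(m,n)\le\mathfrak R^\bullet(1,N)+\frac{2N}{mn}.
\]
\item If $900N_\star\le N\le mn$, there is a bilinear game with
\[
\Rk{w}(m,n)\ge\Rk{s}(1,N)+2^{-15}\frac N{mn}.
\]
\end{enumerate}
\end{thm}

Since $\Rk{w}\le\Rk{s}$, part (ii) applies to both measures. Part (i) includes ordinary minimization.

\begin{corol}[\textbf{Stability characterizes learnability}]\label{cor:char}
For every game and $\bullet\in\{\mathrm w,\mathrm s\}$, the following are equivalent:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\mathfrak R^\bullet(1,N)\to0$ as $N\to\infty$;
\item there are $\epsilon_M\to0$ and algorithms on $M$ samples that are $\epsilon_M$-TV-stable and have empirical risk $\Delta_S^\bullet\le\epsilon_M$ on every fixed dataset;
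\item $\mathfrak R^\bullet(m,n)\to0$ as $mn\to\infty$.
\end{enumerate}
\end{corol}

\subsection{Value of the Game}\label{sec:value}

Theorem~\ref{thm:conn} leaves the term $\E\,v(P_S)-v(P)$. For $G$-Lipschitz, $\mu$-strongly concave losses, \citet{zhu2024} bound it by $4G^2/(\mu mn)$. In general we know only that $|v(Q)-v(Q')|\le\TV(Q,Q')$. This property alone makes the empirical value nearly optimal.

\begin{thm}[\textbf{Empirical value}]\label{thm:value}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Let $\phi$ map distributions on $\Xi$ to $[0,1]$ with $|\phi(Q)-\phi(Q')|\le\TV(Q,Q')$. Suppose that some estimator using $N$ i.i.d.\ samples satisfies $\E_Q|\hat\phi-\phi(Q)|\le\epsilon$ for every $Q$. Then for all $\D_1,\dots,\D_m$,
\[
\E\,|\phi(P_S)-\phi(P)|\le2\epsilon+800\,\frac{N\log_2(2mn)}{mn}.
\]
In particular, this holds for the value of every game, with $\epsilon=\Rk{v}(1,N)$.
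\item For every $\epsilon>0$ there is $C_\epsilon$, and for every $n$ there is $c_n>0$, such that the following holds for all $m,n$.
\begin{enumerate}[label=(\alph*)]
\item Some bilinear game has $\Rk{v}(1,N)\le\epsilon$ for $N\ge C_\epsilon mn/\log(2mn)$, while $v(P_S)-v(P)\ge1/4$ surely for some choice of the $\D_i$.
\item Some bilinear game has $\Rk{v}(1,N)\le\epsilon$ for $N\ge C_\epsilon m/\log(2m)$, while $\Rk{v}(m,n)\ge c_n$.
\end{enumerate}
\end{enumerate}
\end{thm}

\begin{rem}
By part (i), the plug-in estimator reaches accuracy $3\epsilon$ with $\mathcal O((N/\epsilon)\log(2N/\epsilon))$ samples. Already for $m=1$, this shows that at fixed accuracy the logarithmic savings known for particular Lipschitz functionals are the largest possible for any of them. Part (ii) shows that the empirical value needs the logarithm for every $n$. For fixed $n$, heterogeneity forces it on every estimator.
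\end{rem}

\begin{rem}
A direct comparison of $N$ draws from $P$ with $N$ draws from $P_S$ requires $M\gg N^2$, because repeated points reveal the difference. Lemma~\ref{le:mask} avoids this loss. It perturbs both distributions by $\mathcal O(N\log(2M)/M)$ in total variation so that the two samples have almost the same law, repetitions included.
\end{rem}

\begin{corol}[\textbf{Games with an estimable value}]\label{cor:value}
For every game and all $m,n,N\ge1$,
\[
\Rk{ep}(m,n)\le\Rk{ep}(1,N)+2\,\Rk{v}(1,N)+801\,\frac{N\log_2(2mn)}{mn}.
\]
\end{corol}

\subsection{Excess Primal Risk}\label{sec:primal}

A learner may be able to find a nearly optimal $x$ without being able to estimate the value. In that case heterogeneity can cost a polynomial factor.

\begin{thm}[\textbf{Excess primal population risk}]\label{thm:primal}
Let $m,n\ge1$.
\begin{enumerate}[label=(\roman*)]
\item For every game and every $N\ge1$,
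\[
\Rk{ep}(m,n)\le\Rk{ep}(1,N)+\Big(\frac{eN}{N_\star}\Big)^{n+1}.
\]
\item For every $\epsilon\in(0,1)$ and $N\ge64N_\star\,\epsilon^{-1}\log_2(32/\epsilon^2)$, there is a bilinear game with
\[
\Rk{ep}(1,N)\le\epsilon\qquad\text{and}\qquad\Rk{ep}(m,n)\ge1-\epsilon.
\]
\end{enumerate}
\end{thm}

\begin{rem}
The extra term in (i) is at most $\epsilon$ when $N\le\sqrt\epsilon\,N_\star/e$. The two parts therefore match up to factors depending only on $\epsilon$, uniformly in $m$ and $n$. Since
\[
\frac{N_\star}{mn}=\Big(1+\frac1n\Big)m^{-1/(n+1)},
\]
the effective sample size is proportional to $mn$ exactly when $n=\Omega(\log m)$. It is of order $\sqrt m$ for $n=1$ and $m^{2/3}$ for $n=2$.
\end{rem}

\begin{rem}
Part (i) is a birthday coupling. The main point is that no algorithm improves on it. In the hard game, each agent's labels follow a polynomial of degree $n$ whose leading coefficient is shared by all agents. The minimizer must identify this coefficient. An i.i.d.\ sample of size about $N_\star$ contains $n+1$ points from one agent and reveals it, while the distributed dataset is independent of it.

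The i.i.d.\ learner must also succeed on all other distributions, including those with only $n$ atoms per agent. For this we let the maximizer memorize heavy atoms, which makes their mass an unavoidable loss. The excess primal risk subtracts unavoidable losses. The PD risk instead requires a dual strategy that exhibits them. This explains the difference between Theorems~\ref{thm:pd} and~\ref{thm:primal}.
\end{rem}

\section{Conclusion}

We compared heterogeneous and i.i.d.\ data for arbitrary bounded games. The results are information-theoretic and make no claim about computation.

\medskip\noindent\textbf{Does heterogeneity cost samples?} At fixed accuracy it costs a constant factor for minimization and for the PD risks. For the excess primal risk it costs a factor of order $m^{1/(n+1)}$ in the worst case. The effect concerns many agents with small datasets, and it disappears once each holds order $\log m$ samples.

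\medskip\noindent\textbf{Is stability the right tool?} For the PD risks, TV stability together with small empirical risk is necessary and sufficient. For the excess primal risk it loses at most a logarithm when the value is estimable.

\medskip\noindent\textbf{What remains open?} For estimating the value by arbitrary methods, our bounds match when $n$ is fixed. We have not determined the dependence on $n$ in the range $1\ll n\ll\log m$.

\appendix
\bigskip\noindent
Appendix~\ref{app:pre} contains the tools and the main lemmas. Appendices~\ref{app:conn}--\ref{app:primal} prove Theorems~\ref{thm:conn}--\ref{thm:primal} in order, together with their corollaries.

\section{Preliminary}\label{app:pre}

\subsection{Notation}\label{app:not}

The lower bounds in Theorems~\ref{thm:pd} and~\ref{thm:primal} use the following objects. Let $q>n$ be prime and $\Xi=[m]\times\Fq\times\Fq$. For $s\in\Fq$, let $\mathcal C_s$ be the family of sets
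\[
Y=\{(i,\,a,\,sa^n+g_i(a)):i\in[m],\ a\in\Fq\},
\]
where $g_1,\dots,g_m$ are polynomials of degree less than $n$. Each $Y$ has $mq$ points. A nonzero polynomial of degree $n$ has at most $n$ roots, so
\begin{equation}\label{eq:inter}
|Y\cap Y'|\le mn\qquad\text{for }Y\in\mathcal C_s,\ Y'\in\mathcal C_{s'},\ s\ne s'.
\end{equation}

The \emph{hard prior} draws $s^*$ and $g_1,\dots,g_m$ independently and uniformly, forms the corresponding set $Y^*$, and lets $\D_i$ be uniform on the points of $Y^*$ with first coordinate $i$. Then $P$ is uniform on $Y^*$.

Given a sequence $X$ in $\Xi$, consider all choices of $n+1$ of its points with the same first coordinate and distinct second coordinates. Each choice has a unique interpolating polynomial of degree at most $n$. Let $\List(X)$ be the set of coefficients of $a^n$ in these polynomials. If $X$ has length $N$, then $|\List(X)|\le N^{n+1}$.

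\subsection{Technical Tools}

We use two published results.

\begin{lem}[Markov's inequality; see \citealp{borwein1995}]\label{le:markov}
A real polynomial $p$ of degree at most $L$ satisfies $\max_{[0,B]}|p'|\le(2L^2/B)\max_{[0,B]}|p|$.
\end{lem}

\begin{lem}[\citealp{jiao2018}]\label{le:jiao}
For every $\epsilon>0$ there is $C'_\epsilon$ such that the following holds for all $k\ge2$. If $U$ is uniform on $[k]$ and $N\ge C'_\epsilon k/\log k$, then $\TV(Q,U)$ can be estimated from $N$ i.i.d.\ samples with expected absolute error at most $\epsilon$, uniformly over distributions $Q$ on $[k]$.
\end{lem}

Lemma~\ref{le:jiao} is needed only for Theorem~\ref{thm:value}(ii).

\subsection{Important Lemmas}

In the next two lemmas we list the entries of $S$ as $\xi_1,\dots,\xi_M$, with laws $P_1,\dots,P_M$. Thus $P=\frac1M\sum_jP_j$.

\begin{lem}[\textbf{Decoupling}]\label{le:decouple}
Let $\A$ be $\epsilon$-TV-stable and let $S'$ be an independent copy of $S$. Suppose that $g(z,S)$ is bounded and measurable, and changes by at most $1/M$ when one sample is replaced. Then
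\[
|\E\,g(\A(S),S)-\E\,g(\A(S),S')|\le\epsilon.
\]
\end{lem}

\begin{proof}
Put $S^j=(\xi'_1,\dots,\xi'_j,\xi_{j+1},\dots,\xi_M)$ and $h_j(z)=g(z,S^{j-1})-g(z,S^j)$, so that $|h_j|\le1/M$. Exchanging $\xi_j$ and $\xi'_j$ preserves the joint law of the samples. It changes the sign of $h_j$ and turns $S$ into a dataset $S^{(j)}$ that differs from it in at most one sample. Hence
\[
2\,|\E\,h_j(\A(S))|=\big|\E[h_j(\A(S))-h_j(\A(S^{(j)}))]\big|\le2\epsilon/M,
\]
where we applied stability conditionally on $(S,S')$. Summing over $j$ proves the claim.
\end{proof}

\begin{lem}[\textbf{Masking}]\label{le:mask}
Let $L=\lceil2\log_2(2M)\rceil$ and $\kappa=16eLN/M$, and suppose $\kappa<1$. There are a random element $\omega$ independent of $S$, a number $\Lambda(\omega)\ge2N$, distributions $Q^0,Q^1$ determined by $(\omega,S)$, and finite random sequences $X^0,X^1$ such that:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
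\item given $(\omega,S)$, the length of $X^b$ is Poisson with mean $\Lambda$, and given also the length, its entries are i.i.d.\ from $Q^b$;
\item $\E\,\TV(Q^0,P)\le\kappa$ and $\E\,\TV(Q^1,P_S)\le\kappa$;
\item the unconditional laws of $X^0$ and $X^1$ are within $\kappa$ in total variation.
\end{enumerate}
\end{lem}

\begin{proof}
\textit{Step 1: a small signed measure with prescribed moments.} Put $\lambda=2N/M$ and $B=L/(4e)$. Then $\kappa=2L^2\lambda/B$, and in particular $\lambda<B$. Let $p$ be a polynomial of degree at most $L$ with $p(0)=0$. By Lemma~\ref{le:markov},
\[
\max_{[0,\lambda]}|p|\le\kappa\max_{[0,B]}|p|.
\]
Since $\kappa<1$, the maximum on the right is attained in $[\lambda,B]$. Thus $p\mapsto p(\lambda)$ has norm at most $\kappa$ on this subspace of $C[\lambda,B]$. By the Hahn--Banach and Riesz theorems, it is represented by a signed measure $\rho$ on $[\lambda,B]$ whose total variation norm satisfies $\|\rho\|\le\kappa$. Define $\nu(dt)=(\lambda/t)\rho(dt)$. Then
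\begin{equation}\label{eq:nu}
\int t^r\,d\nu=\lambda^r\quad(2\le r\le L+1),\qquad
\int t\,d|\nu|\le\kappa\lambda,\qquad\|\nu\|\le\kappa.
\end{equation}
So $\sigma=\delta_\lambda-\nu$ has $\|\sigma\|\le2$, and its moments of orders $2,\dots,L+1$ vanish. Expand $e^{-t}t^k/k!=\sum_{l\ge0}(-1)^lt^{k+l}/(k!\,l!)$ and collect the terms with $k+l=r$. This gives
\begin{equation}\label{eq:poi}
\sum_{k\ge2}\Big|\int\frac{e^{-t}t^k}{k!}\,d\sigma\Big|
\le2\sum_{r\ge L+2}\frac{(2B)^r}{r!}
\le2\sum_{r\ge L+2}\Big(\frac L{2r}\Big)^r\le2^{-L}.
\end{equation}

\textit{Step 2: construction.} Let $\nu=\nu_+-\nu_-$ be the Jordan decomposition. Let $\omega=(t_j,c_j)_{j\le M}$ consist of i.i.d.\ pairs with $c_j\in\{0,+,-\}$ and common law
\[
\frac{\delta_\lambda\otimes\delta_0+\nu_+\otimes\delta_++\nu_-\otimes\delta_-}{1+\|\nu\|}.
\]
Set $(H_j^0,H_j^1)=(P_j,\delta_{\xi_j})$ if $c_j\in\{0,-\}$, and $(H_j^0,H_j^1)=(\delta_{\xi_j},P_j)$ if $c_j=+$. Define
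\[
\Lambda=\sum_jt_j\ge M\lambda=2N,\qquad Q^b=\frac1\Lambda\sum_jt_jH_j^b.
\]
Given $(\omega,S)$, independently for each $j$, let $X_j^b$ consist of a $\mathrm{Poisson}(t_j)$ number of i.i.d.\ draws from $H_j^b$. Concatenate these sequences and permute the result uniformly to obtain $X^b$. Property (a) is the superposition property of Poisson processes.

\textit{Step 3: the perturbations are small.} Since $\lambda/\Lambda\le1/M$, both $Q^0$ and $P$ dominate the measure $(\lambda/\Lambda)\sum_{j:c_j=0}P_j$. Therefore
\[
\TV(Q^0,P)\le\frac1\Lambda\sum_{j:c_j\ne0}t_j\le\frac1{M\lambda}\sum_{j:c_j\ne0}t_j.
\]
By \eqref{eq:nu}, the right side has expectation at most $\kappa$. The same argument, with $\delta_{\xi_j}$ in place of $P_j$, applies to $Q^1$ and $P_S$. This proves (b).

\textit{Step 4: the samples are indistinguishable.} Fix $j$. Let $U_k$ be the law of $k$ independent draws from $P_j$, and let $V_k$ be the law of one draw from $P_j$ repeated $k$ times. Averaging over $(t_j,c_j,\xi_j)$ gives
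\[
\mathrm{Law}(X_j^0)-\mathrm{Law}(X_j^1)
=\frac1{1+\|\nu\|}\sum_{k\ge0}\Big(\int\frac{e^{-t}t^k}{k!}\,d\sigma\Big)(U_k-V_k).
\]
The terms $k=0,1$ vanish because $U_k=V_k$ there. By \eqref{eq:poi}, the two laws are within $2^{-L}$. For each $b$, the sequences $X_1^b,\dots,X_M^b$ are unconditionally independent. Hence the laws of $X^0$ and $X^1$ are within $M2^{-L}\le1/(4M)\le\kappa$.
\end{proof}

The last two lemmas use the notation of Appendix~\ref{app:not}.

\begin{lem}[\textbf{Hiding}]\label{le:hide}
Under the hard prior, $S$ is independent of $s^*$. Consequently, any algorithm that outputs $\hat u\in[0,1]^{\Fq}$ with $\sum_s\hat u_s\le\ell$ has $\E\,\hat u_{s^*}\le\ell/q$.
\end{lem}

\begin{proof}
The second coordinates of the samples are independent of $(s^*,g_1,\dots,g_m)$. Condition on them and on $s^*$. Agent $i$ has at most $n$ distinct second coordinates. By interpolation, the values of $g_i$ at these points are independent and uniform, and they remain so after adding $s^*a^n$. The $g_i$ are independent, so the conditional law of $S$ does not depend on $s^*$. The last claim follows because $s^*$ is uniform and independent of $\hat u$.
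\end{proof}

\begin{lem}[\textbf{Recovery}]\label{le:recover}
Let $Q$ be any distribution on $\Xi$, let $\beta\in(0,1]$, and put $\theta=\beta^2/(16mn)$. Call $\xi$ light if $Q(\xi)\le\theta$ and heavy otherwise. Let $\Sigma$ be the set of $s$ for which the light points of some $Y\in\mathcal C_s$ have total mass at least $\beta$. If $X$ consists of $N$ i.i.d.\ draws from $Q$, then
\[
\Pr[\Sigma\not\subseteq\List(X)]\le\frac8\beta\,2^{-\beta N/(32N_\star)}.
\]
\end{lem}

\begin{proof}
\textit{Step 1: $\Sigma$ is small.} Suppose that $\Sigma$ contains $k=\lceil2/\beta\rceil\le3/\beta$ elements, and choose a witness $Y$ for each. By \eqref{eq:inter} and Bonferroni's inequality, the union of their light points has mass at least
\[
k\beta-\binom k2mn\theta\ge2-\frac9{32}>1.
\]
This is impossible, so $|\Sigma|<2/\beta$.

\textit{Step 2: partition of a witness.} Fix $s\in\Sigma$ with witness $Y$, and put $\tau=\beta/(8m(n+1))\ge\theta$. For each first coordinate $i$, greedily group the light points of $Y$ into \emph{cells} of mass in $[\tau,2\tau)$, leaving mass less than $\tau$. Group these cells into \emph{blocks} of $2(n+1)$ cells, leaving at most $2n+1$ cells. Each block has mass less than $4(n+1)\tau=\beta/(2m)$, and so does the total leftover for each $i$. The blocks therefore cover mass more than $\beta/2$, so there are at least $m$ of them. If a sample hits $n+1$ cells of one block, its list contains $s$.

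\textit{Step 3: a Poisson sample succeeds with probability at least $1/2$.} Take a sample from $Q$ whose size is Poisson with mean $N_1=16N_\star/\beta$, and put $u=m^{-1/(n+1)}$. Then $N_1\tau=2u$. The cells are hit independently, each with probability at least $1-e^{-2u}\ge\min\{u,1/2\}$. If $u\le1/2$, each block succeeds with probability at least $u^{n+1}=1/m$, so all blocks fail with probability at most $1/e$. If $u>1/2$, a single block succeeds with probability at least $\Pr[\mathrm{Bin}(2n+2,1/2)\ge n+1]\ge1/2$.

\textit{Step 4: amplification.} A Poisson sample of mean size $N/2$ contains $\lfloor N/(2N_1)\rfloor$ independent samples of the kind in Step 3. Its list misses $s$ with probability at most $2\cdot2^{-\beta N/(32N_\star)}$. Its size is at most $N$ with probability at least $1/2$, and the probability of missing $s$ is nonincreasing in the size. Hence $\Pr[s\notin\List(X)]\le4\cdot2^{-\beta N/(32N_\star)}$. A union bound over $\Sigma$ finishes the proof.
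\end{proof}

\section{Proof of the Connection}\label{app:conn}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:conn}}]
Let $S'$ be an independent copy of $S$. For fixed $(x,y)$ we have $\E F_{P_{S'}}(x,y)=F_P(x,y)$, and hence $R_P(x)\le\E R_{P_{S'}}(x)$. Replacing one sample changes $R_{P_S}(x)$ by at most $1/M$. Lemma~\ref{le:decouple} gives
\begin{equation}\label{eq:primalgen}
\E R_P(\hat x)\le\E R_{P_{S'}}(\hat x)\le\E R_{P_S}(\hat x)+\epsilon.
\end{equation}
This proves the bound on $\zeta^{\mathrm{ep}}$. The same argument for $\sup_x(-F_{P_S}(x,y))$ gives
\[
-\E\inf_xF_P(x,\hat y)\le-\E\inf_xF_{P_S}(x,\hat y)+\epsilon.
\]
Adding this to \eqref{eq:primalgen} yields $\zeta^{\mathrm s}\le2\epsilon$. Finally, Lemma~\ref{le:decouple} gives $|\E F_P(\hat x,y)-\E F_{P_S}(\hat x,y)|\le\epsilon$ for each fixed $y$, and likewise for each fixed $x$. Taking the supremum and the infimum yields $\zeta^{\mathrm w}\le2\epsilon$.
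\end{proof}

\section{Proof for the Primal-Dual Risk}\label{app:pd}

\subsection{Proof of the Upper Bound}\label{app:resample}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:pd}(i) and Corollary~\ref{cor:char}}]
Suppose that $\B$ has risk at most $\epsilon$ under every distribution, and run it by resampling. A given entry of $S$ is drawn with probability at most $N/M$, so the resulting algorithm is $N/M$-TV-stable. Given $S$, the input to $\B$ is i.i.d.\ from $P_S$. The empirical risk on every fixed dataset is therefore at most $\epsilon$. Averaging over $S$ preserves this bound; for the weak risk, use that a supremum of averages is at most the average of the suprema. By Theorem~\ref{thm:conn}, the population risk is at most $\epsilon+2N/M$. Letting $\epsilon$ decrease to $\mathfrak R^\bullet(1,N)$ proves part (i).

In the corollary, this construction with $N=\lfloor\sqrt M\rfloor$ shows that (a) implies (b). Theorem~\ref{thm:conn} shows that (b) implies (c). Taking $m=1$ shows that (c) implies (a).
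\end{proof}

\subsection{Proof of the Lower Bound}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:pd}(ii)}]
\textit{The game.} Put $\beta=1/4$, $\theta=1/(256mn)$, $\alpha=N\theta/8$ and $\ell=N^{n+1}$. Choose a prime $q\ge8\ell/\alpha$; in particular $q>2n$. The minimizer chooses $x=(u,w)\in[0,1]^{\Fq}\times[0,1]^\Xi$ with $\sum_su_s\le\ell$ and $\sum_\xi w_\xi\le\ell$. The maximizer chooses a probability distribution on the following pure strategies. The strategy \emph{pass} has payoff $g=0$, and a set $Y\in\mathcal C_s$ has payoff
\[
g(x,Y;\xi)=\alpha\big\{(1-u_s)\ind[\xi\in Y]-\tfrac12\big\}-w_\xi.
\]
Extend $g$ linearly to mixed strategies and write $G_Q=\E_{\xi\sim Q}\,g$. Then $f=(g+3/2)/2$ is a bilinear game with values in $[0,1]$, and its risks are half those of $g$.

\textit{I.i.d.\ data.} Given $X$, let $\hat u$ be the indicator of $\List(X)$, let $\hat w$ be the indicator of the observed points, and let $\hat y$ be pass. This output is feasible. Its duality gap for $g$ is $\sup_yG_Q(\hat x,y)\in[0,\alpha/2]$. Let $H$ be the set of heavy points of $Q$, as in Lemma~\ref{le:recover}.

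Suppose first that $Q(H)\le1/4$. If $\Sigma\subseteq\List(X)$, every $Y\in\mathcal C_s$ has either $\hat u_s=1$ or $Q(Y)<1/2$, so the gap is zero. By Lemma~\ref{le:recover}, this fails with probability at most $32\cdot2^{-N/(128N_\star)}$.

Suppose next that $Q(H)>1/4$. Call a draw good if it is a new heavy point, or if the heavy points seen before it already have mass at least $1/8$. Given the past, each draw is good with probability at least $1/8$. By stochastic domination and Chernoff's bound, at least $N/16$ draws are good, except with probability $e^{-N/64}$. The observed points then have mass at least $\min\{1/8,N\theta/16\}=\alpha/2$, and the gap is again zero.

The second failure probability is smaller than the first. Since $N\ge900N_\star$, we obtain for $f$
\[
\Rk{s}(1,N)\le\frac\alpha4\cdot32\cdot2^{-7}=\frac\alpha{16}.
\]

\textit{Heterogeneous data.} Draw the instance from the hard prior. Let $x^*=(e_{s^*},0)$, where $e_{s^*}$ is a coordinate vector. By \eqref{eq:inter}, $P(Y)\le n/q<1/2$ for $Y\in\mathcal C_s$ with $s\ne s^*$. Thus $\sup_yG_P(x^*,y)=0$. For each instance, the weak PD risk of any algorithm for $g$ is therefore at least $\E\,G_P(\hat x,Y^*)$. Moreover,
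\[
G_P(\hat x,Y^*)\ge\frac\alpha2-\hat u_{s^*}-\frac\ell q.
\]
By Lemma~\ref{le:hide}, the average over the prior is at least $\alpha/2-2\ell/q\ge\alpha/4$. Hence $\Rk{w}(m,n)\ge\alpha/8$ for $f$. The two bounds differ by $\alpha/16=2^{-15}N/(mn)$.
\end{proof}

\section{Proof for the Value of the Game}\label{app:value}

\subsection{Proof of the Upper Bound}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:value}(i)}]
We may clip $\hat\phi$ to $[0,1]$. Take $L$ and $\kappa$ from Lemma~\ref{le:mask}. Since $L\le3\log_2(2M)$, we have $6\kappa\le800N\log_2(2M)/M$. It suffices to prove the bound $2\epsilon+6\kappa$, and we may assume $\kappa<1$.

Let $I^b$ indicate that $X^b$ has at least $N$ entries. On that event, let $\hat\phi^b$ be the estimator applied to the first $N$ entries. By property (a), $I^1$ is independent of $S$, and $I^0$ and $I^1$ have the same mean $p$. Since $\Lambda\ge2N$, Chebyshev's inequality for a $\mathrm{Poisson}(2N)$ variable gives $p\ge1-2N/(N+1)^2\ge1/2$. Property (a) and the assumption on $\hat\phi$ also give
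\[
\E\big[I^b\,|\hat\phi^b-\phi(Q^b)|\big]\le p\epsilon,\qquad b=0,1.
\]
We now use (b), then (c), then (b) again:
\begin{align*}
p\,\E|\phi(P_S)-\phi(P)|
&=\E\big[I^1|\phi(P_S)-\phi(P)|\big]\\
&\le\kappa+p\epsilon+\E\big[I^1|\hat\phi^1-\phi(P)|\big]\\
&\le2\kappa+p\epsilon+\E\big[I^0|\hat\phi^0-\phi(P)|\big]\\
&\le3\kappa+2p\epsilon.
\end{align*}
Property (c) applies because $\phi(P)$ is a constant, so $I^b|\hat\phi^b-\phi(P)|$ is the same randomized $[0,1]$-valued function of $X^b$ for both $b$. Dividing by $p$ completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:value}}]
Run an i.i.d.\ learner with excess primal risk at most $\epsilon$ by resampling. As in Appendix~\ref{app:resample}, the result is $N/M$-TV-stable and has $\Delta_S^{\mathrm{ep}}\le\epsilon$. Theorem~\ref{thm:conn} gives $\Delta^{\mathrm{ep}}\le\epsilon+N/M+\E\,v(P_S)-v(P)$. Now apply Theorem~\ref{thm:value}(i).
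\end{proof}

\subsection{Proof of the Lower Bound}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:value}(ii)}]
Let $\Xi$ have $k$ points and let $U$ be uniform on it. Let $\Theta_x$ be a single point, $\Theta_y=[0,1]^\Xi$ and $f=(1+y_\xi-\langle U,y\rangle)/2$. Then $v(Q)=(1+\TV(Q,U))/2$. By Lemma~\ref{le:jiao}, $\Rk{v}(1,N)\le\epsilon$ for $N\ge C'_\epsilon k/\log k$. We take $C_\epsilon=2C'_\epsilon$.

For (a), let $k=2mn$ and $\D_i=U$ for all $i$. The sample misses at least half of $\Xi$, so $v(P_S)-v(P)\ge1/4$.

For (b), let $\Xi=[m]\times\{0,1\}$, and let $\D_i$ give masses $p_i$ and $1-p_i$ to $(i,1)$ and $(i,0)$. Then
\[
v(P)=\frac12+\frac1{2m}\sum_i\Big|p_i-\frac12\Big|.
\]
The function $|p-1/2|$ on $[0,1]$ is not a polynomial. By Hahn--Banach, some signed measure annihilates all polynomials of degree at most $n$ but not this function. Its positive and negative parts have equal mass. Normalizing them gives two probability measures with the same first $n$ moments, under which the means of $|p-1/2|$ differ by some $d_n>0$.

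Draw the $p_i$ independently from either measure. The dataset has the same law in both cases, so any estimator has the same mean. The means of $v(P)$ differ by $d_n/2$. In one of the two cases the expected absolute error is at least $c_n=d_n/4$.
\end{proof}

\section{Proof for the Excess Primal Risk}\label{app:primal}

\subsection{Proof of the Upper Bound}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:primal}(i)}]
Run an i.i.d.\ learner by allocation. For the analysis, extend each agent's dataset to an infinite i.i.d.\ sequence. With these extensions, the $N$ selected points are i.i.d.\ from $P$. The actual procedure agrees with this ideal one unless some label appears $n+1$ times. That event has probability at most
\[
\binom N{n+1}m^{-n}\le\Big(\frac{eN}{n+1}\Big)^{n+1}m^{-n}=\Big(\frac{eN}{N_\star}\Big)^{n+1}.
\]
The claim follows because $R_P(x)-v(P)\in[0,1]$ for every $x$.
\end{proof}

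\subsection{Proof of the Lower Bound}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:primal}(ii)}]
\textit{The game.} Put $\beta=\epsilon/2$, $\theta=\beta^2/(16mn)$ and $\ell=\max\{N^{n+1},\lceil1/\theta\rceil\}$. Choose a prime $q\ge2\ell/\epsilon$, and note that $q>\ell\ge n$. Let
\[
\Theta_x=\Big\{x\in[0,1]^{\Fq}:\sum_sx_s\le\ell\Big\}.
\]
The maximizer has two kinds of pure strategies. A \emph{predictor} $Y\in\mathcal C_s$ has payoff $(1-x_s)\ind[\xi\in Y]$. A \emph{table} $H\subseteq\Xi$ with $|H|\le\ell$ has payoff $\ind[\xi\in H]$. Let $\Theta_y$ be the simplex over these strategies and extend the payoff linearly. This is a bilinear game with values in $[0,1]$.

\textit{I.i.d.\ data.} Fix any $Q$ and put $h=\max_{|H|\le\ell}Q(H)$. The payoff of a table does not depend on $x$, so $v(Q)\ge h$. There are at most $1/\theta\le\ell$ heavy points, so their total mass is at most $h$.

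Let $\hat x$ be the indicator of $\List(X)$, which is feasible. Suppose that $\Sigma\subseteq\List(X)$. A predictor $Y\in\mathcal C_s$ with $s\in\Sigma$ then has expected payoff zero. If $s\notin\Sigma$, its expected payoff is at most $Q(Y)\le h+\beta$. Every table has expected payoff at most $h$. Hence $R_Q(\hat x)\le v(Q)+\beta$ on this event. By Lemma~\ref{le:recover} and the assumption on $N$,
\[
\Rk{ep}(1,N)\le\frac\epsilon2+\frac{16}\epsilon\,2^{-\epsilon N/(64N_\star)}\le\epsilon.
\]

\textit{Heterogeneous data.} Draw the instance from the hard prior and consider $x=e_{s^*}$. Predictors in $\mathcal C_{s^*}$ have expected payoff zero. By \eqref{eq:inter}, other predictors have expected payoff at most $n/q$. Tables have expected payoff at most $\ell/(mq)$. Thus $v(P)\le\ell/q$.

For the output $\hat x$ of any algorithm, the predictor $Y^*$ gives $R_P(\hat x)\ge1-\hat x_{s^*}$. By Lemma~\ref{le:hide}, the excess primal risk averaged over the prior is at least
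\[
1-\frac{2\ell}q\ge1-\epsilon.
\]
Some instance in the support of the prior has at least this risk, so $\Rk{ep}(m,n)\ge1-\epsilon$.
\end{proof}

\end{document}
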